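\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\atm}{\mathit{Atm}}
\newcommand{\val}{\mathit{Val}}
\renewcommand{\phi}{\varphi}
\newcommand{\allins}{\Box_{\mathtt{I}}}
\newcommand{\someins}{\Diamond_{\mathtt{I}}}
\newcommand{\univ}{\Box_{\mathtt{F}}}
\newcommand{\tv}[1]{\mathsf{t}({#1})}
\newcommand{\conj}[2]{\mathsf{cn}_{#1{,}#2}}
\newcommand{\why}{\mathtt{Why}}
\newcommand{\suf}{\mathtt{Suf}}
\newcommand{\pimp}{\mathtt{PImp}}
\newcommand{\subaxp}{\mathtt{SubAXp}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\lwhy}{\mathcal{L}^{\why}}
\newcommand{\lsuf}{\mathcal{L}^{\suf}}
\newcommand{\wplc}{\mathsf{WPLC}}
\newcommand{\MCM}{\mathbf{MCM}}
\newcommand{\ffin}{\mathbf{Full}_{\mathrm{fin}}}
\newcommand{\finf}{\mathbf{Full}_{\omega}}
\newcommand{\fam}{\mathcal{F}}

\begin{document}

\title{The Logic of Subjective Explainability Is Undecidable on Full Input Spaces}
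\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Logic of Subjective Explainability}
\institute{}
\maketitle

\begin{abstract}
In the product modal logic of Liu and Lorini, a black box is a set of candidate classifiers. A subjective explanation of a decision is a prime implicant, true of the input, that all candidates share. We add to their language one propositional constant, which says that a subjective explanation exists. When there are infinitely many features and the set of input instances is arbitrary, four axiom schemes axiomatize the constant, and satisfiability is in NEXPTIME. When every combination of feature values is an input instance, and the number of features is either infinite or finite but not fixed, the logic is undecidable and has no recursive axiomatization. Two candidate classifiers and two output values suffice. On these full input spaces, decidability returns if there is only one candidate, or if explanations need not be minimal. The undecidability proof is a reduction from the word problem for groups. It rests on the fact that every loop in a hypercube can be contracted across squares.
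\end{abstract}

\section{Introduction}

A standard way to explain the decision of a classifier is to give a minimal set of feature values of the input that guarantees the decision. Such a set is known as a PI explanation, a sufficient reason or an abductive explanation \cite{Shih,Darwiche,Ignatiev}. Usually the classifier is a total Boolean function, although constraints on the input space have also been studied \cite{Gorji,Cooper}.

Liu and Lorini \cite{LiuLorini} carried this notion over to an agent who does not know which classifier she is facing. Their models consist of a set of input instances and a set of candidate classifiers, and their language has an S5 modality for each set. They call a term a \emph{subjective} abductive explanation if it is an abductive explanation for every candidate. They observe that the agent may have no such explanation, even if she knows the decision, because the candidates may disagree about which features are redundant. Their language can say that a given term is a subjective explanation. To say that \emph{some} term is one, it needs a disjunction over all terms, which depends on the set of features and is not a formula when that set is infinite.

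We ask for the logical laws of this existential statement. Which inferences about having an explanation are correct however many features the classifier has? To answer the question, we add a constant $\why$ that is true when a subjective explanation of the actual decision exists. To our knowledge this extension has not been studied. The logic of knowing why of Xu, Wang and Studer \cite{Xu} also places an existential quantifier over explanations in front of a knowledge operator, but its explanations are abstract objects with no minimality condition. The language FOIL \cite{Arenas} quantifies over partial instances, and is designed for evaluating queries on one given classifier.

The answer depends on the input space. With infinitely many features and arbitrary sets of instances, $\why$ has a short complete axiomatics, and the NEXPTIME upper bound of \cite{LiuLorini} still holds. Our main result concerns \emph{full} models, in which every set of features is an instance, as in the running example of \cite{LiuLorini}. The formulas valid in all full models with finitely many features are not recursively enumerable. Neither are those valid in all full models with infinitely many features. This remains true when the agent hesitates between just two classifiers. Both her uncertainty and the minimality of explanations are needed, since removing either one makes the problems decidable.

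The proof has two steps. We first show that $\why$ can test which sets of colours occur in the subcubes of a vertex-coloured hypercube, whose coordinates are the features that the formula does not mention. We then use such tests to express that a loop in a simplicial complex has finite order in the fundamental group. Obtaining undecidability from contractibility of loops is a known idea. It is used for distributed tasks by Gafni and Koutsoupias \cite{Gafni}. Closer to our setting, it is used for graph homomorphisms from grids by Gao, Jackson, Krohne and Seward \cite{Gao} and by Chandgotia, Gangloff, Hellouin de Menibus and Oprocha \cite{Chandgotia}. Also related are the recent undecidability theorems for Medvedev's logic \cite{Almeida} and for $\mathsf{Cheq}$ \cite{Xiao}, whose frames are the face posets of simplices and of cubes. In those logics a valuation puts information on faces of every dimension. A classifier labels only vertices, and our proof does not use these theorems.

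Section 2 gives the language and its semantics. Section 3 treats arbitrary sets of instances. Section 4 proves undecidability for full models, and Section 5 presents the two decidable variants.

\section{Language and Semantics}

We recall the framework of \cite{LiuLorini}. Let $\atm_0$ be a finite or countably infinite set of features. Let $\val$ be a fixed finite set of output values that contains $0$ and $1$. The language $\lwhy$ is given by
\[
\phi ::= p \mid \tv{x} \mid \why \mid \neg\phi \mid \phi\wedge\phi \mid \allins\phi \mid \univ\phi ,
\]
with $p\in\atm_0$ and $x\in\val$. Its $\why$-free fragment is the language $\lang$ of \cite{LiuLorini}. We write $\someins$ for $\neg\allins\neg$. For finite $\alpha\subseteq X\subseteq\atm_0$, the \emph{term} $\conj{\alpha}{X}$ is $\bigwedge_{p\in\alpha}p\wedge\bigwedge_{p\in X\setminus\alpha}\neg p$. The empty term is allowed.

\begin{definition}
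A multi-classifier model (MCM) is a pair $\Gamma=(S,\Phi)$ of nonempty sets $S\subseteq 2^{\atm_0}$ and $\Phi\subseteq\val^S$. It is \emph{full} if $S=2^{\atm_0}$. For $s\in S$ and finite $X\subseteq\atm_0$, let $[s]_X=\{s'\in S: s'\cap X=s\cap X\}$. We say that $X$ \emph{explains} $s$ with value $x$ if, for every $f\in\Phi$,
\begin{description}
\item[(E1)] $f$ is constantly $x$ on $[s]_X$, and
\item[(E2)] for every $p\in X$, $f$ is not constantly $x$ on $[s]_{X\setminus\{p\}}$.
\end{description}
\end{definition}

\begin{definition}[Satisfaction relation]
Let $\Gamma=(S,\Phi)$ be an MCM, $s\in S$ and $f\in\Phi$. The Boolean connectives have their usual meaning, and
\begin{align*}
(\Gamma,s,f)\models p &\iff p\in s,\\
(\Gamma,s,f)\models \tv{x} &\iff f(s)=x,\\
(\Gamma,s,f)\models \allins\phi &\iff (\Gamma,s',f)\models\phi\text{ for all }s'\in S,\\
(\Gamma,s,f)\models \univ\phi &\iff (\Gamma,s,f')\models\phi\text{ for all }f'\in\Phi,\\
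(\Gamma,s,f)\models \why &\iff \text{some finite $X$ explains $s$ with some value.}
\end{align*}
\end{definition}

For a term $\lambda=\conj{\alpha}{X}$, Liu and Lorini define a $\univ$-free formula $\pimp(\lambda,x)$ of the form $\allins\psi$, which mentions only features in $X$. When $\lambda$ holds at $s$, it says that the actual classifier satisfies (E1) and (E2). Subjective abductive explanation is then
\[
\subaxp(\lambda,x)=_{\mathit{def}}\univ\big(\lambda\wedge\pimp(\lambda,x)\big).
\]
So $\why$ holds exactly when $\subaxp(\lambda,x)$ holds for some $\lambda$ and $x$.

\begin{example}
Let $\atm_0=\{p,q,r\}$ and $\Phi=\{f,g\}$, where $f$ computes $p$ and $g$ computes $p\wedge q$. At $s=\{p,q,r\}$ the agent knows that the decision is $1$. In the full model, the only set satisfying (E1) and (E2) is $\{p\}$ for $f$ and $\{p,q\}$ for $g$. Hence $\why$ is false at $s$. If instead $S=\{\emptyset,\{p\},\{q\},s\}$, then $\{r\}$ explains $s$.
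\end{example}

We study satisfiability and validity relative to three classes:
\begin{itemize}
\item[-] $\MCM$, all MCMs over a countably infinite set of features;
\item[-] $\finf$, the full MCMs over a countably infinite set of features;
\item[-] $\ffin$, the full MCMs over finite sets of features.
\end{itemize}
In the last class the set of features varies, and a formula is evaluated in every model that has the features it mentions. Over each fixed finite set of features, $\why$ abbreviates a formula of $\lang$. A validity of $\ffin$ is thus a scheme of $\lang$-formulas that holds in full models for every finite number of features.

\section{Axiomatics and Complexity}

In this section $\atm_0$ is infinite and the set of instances is arbitrary. The logic $\wplc$ of \cite{LiuLorini} consists of classical propositional logic, the axioms and rules of S5 for $\allins$ and for $\univ$, the axiom $\allins\univ\phi\leftrightarrow\univ\allins\phi$, and
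\begin{equation}\label{eq:base}
\bigvee_{x\in\val}\tv{x},\qquad \tv{x}\to\neg\tv{y}\ \ (x\neq y),\qquad p\to\univ p,\qquad \neg p\to\univ\neg p .
\end{equation}

\begin{definition}[Logic $\wplc^{\why}$]
The logic $\wplc^{\why}$ is $\wplc$, taken over $\lwhy$, together with the following axioms for all terms $\lambda$ and values $x$:
\begin{align}
&\why\to\univ\why \tag{\textbf{Indep}}\label{ax:indep}\\
&\big(\why\wedge\tv{x}\big)\to\univ\tv{x} \tag{\textbf{Known}}\label{ax:known}\\
&\big(\why\wedge\allins\tv{x}\big)\to\univ\allins\tv{x} \tag{\textbf{Const}}\label{ax:const}\\
&\subaxp(\lambda,x)\to\why \tag{\textbf{Intro}}\label{ax:intro}
\end{align}
\end{definition}

\subsection{Alternative Table Semantics}

We use an auxiliary semantics in which $\why$ is an ordinary atom.

\begin{definition}
A \emph{table} over a finite set $N$ of features consists of finite nonempty sets $I$ of columns and $J$ of rows, a set $\alpha(i)\subseteq N$ for each $i\in I$, a set of \emph{marked} columns, and a map $\nu:I\times J\to\val$. At a cell $(i,j)$, the feature $p$ holds if $p\in\alpha(i)$, the atom $\tv{x}$ holds if $\nu(i,j)=x$, and $\why$ holds if $i$ is marked. The operator $\allins$ ranges over the current row and $\univ$ over the current column.
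\end{definition}

The bimodal logic of two commuting S5 modalities, $\mathrm{S5}^2$, is decidable, and it is sound and complete for finite product models $I\times J$ with arbitrary valuations \cite{Segerberg,Gabbay}. This gives the following lemma.

\begin{lemma}\label{lem:table}
Let $\phi$ have its features in $N$. If $\phi$ is consistent with $\wplc$ and Axiom \ref{ax:indep}, then it holds at a cell of a table over $N$. Whether $\phi$ holds at a cell of some table over $N$ is decidable.
\end{lemma}
\begin{proof}
Let $\delta$ be the conjunction of Axiom \ref{ax:indep} and the formulas \eqref{eq:base} with $p\in N$. Treat $\why$ and each $\tv{x}$ as propositional variables. The tables over $N$ are exactly the finite product models of $\allins\univ\delta$. If $\phi$ is consistent, then $\phi\wedge\allins\univ\delta$ is $\mathrm{S5}^2$-consistent. Both claims follow. \qed
\end{proof}

Tables give rise to MCMs as follows. Let $S\subseteq 2^{\atm_0}$, and let $\kappa:S\to I$ be a surjection with $s\cap N=\alpha(\kappa(s))$ for all $s$. Put $f_j(s)=\nu(\kappa(s),j)$ and $\Gamma_\kappa=(S,\{f_j:j\in J\})$.

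\begin{lemma}\label{lem:transfer}
Suppose that in $\Gamma_\kappa$ the constant $\why$ holds at $s$ exactly when $\kappa(s)$ is marked. Then, for every $\phi$ with features in $N$, we have $(\Gamma_\kappa,s,f_j)\models\phi$ if and only if $\phi$ holds at $(\kappa(s),j)$.
\end{lemma}
\begin{proof}
By induction on $\phi$. The atomic cases hold by assumption. The modal cases hold because $\kappa$ and $j\mapsto f_j$ are surjective. \qed
\end{proof}

\subsection{Completeness}

A table over $N$ is \emph{good} if Axioms \ref{ax:known} and \ref{ax:const}, and Axiom \ref{ax:intro} for all terms over $N$, hold at every cell.

\begin{theorem}\label{thm:complete}
The logic $\wplc^{\why}$ is sound and complete relative to $\MCM$. Moreover, a formula whose set of features is $N$ is satisfiable relative to $\MCM$ if and only if it holds at a cell of a good table over $N$.
\end{theorem}
\begin{proof}
For soundness, only Axiom \ref{ax:const} needs comment. If some candidate is constantly $x$, then by (E2) only $X=\emptyset$ can explain an instance. In that case (E1) makes all candidates constantly $x$.

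If $\phi$ is consistent, then so is its conjunction with $\allins\univ\psi$ for the finitely many axioms $\psi$ that define goodness. By Lemma \ref{lem:table}, $\phi$ holds at a cell of a good table. It remains to turn a good table into an MCM.

Let $I=\{0,\dots,n-1\}$. Split $\atm_0\setminus N$ into two infinite sets $P$ and $Q$. Choose distinct features $q_z\in Q$, one for each finite $z\subseteq P$. For such a $z$, let $i=|z|\bmod n$ and put
\[
s_z=\begin{cases}\alpha(i)\cup z\cup\{q_z\}&\text{if $i$ is marked,}\\ \alpha(i)\cup z&\text{otherwise.}\end{cases}
\]
Let $S$ be the set of all $s_z$, and let $\kappa(s_z)=i$. We check the hypothesis of Lemma \ref{lem:transfer}.

Suppose $i$ is marked. By Axiom \ref{ax:known}, column $i$ has a constant value $x$. If some row is constantly $x$, then all rows are, by Axiom \ref{ax:const}, and $\emptyset$ explains $s_z$. Otherwise $\{q_z\}$ explains $s_z$, since $[s_z]_{\{q_z\}}=\{s_z\}$.

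Suppose $i$ is not marked. For every finite $X$ we have
\begin{equation}\label{eq:generic}
\kappa([s_z]_X)=\{i'\in I:\alpha(i')\cap X=\alpha(i)\cap X\}.
\end{equation}
The inclusion from left to right is clear. For $i'$ on the right, infinitely many finite $z'\subseteq P$ satisfy $z'\cap X=z\cap X$ and $|z'|\equiv i'\pmod n$. One of them has $q_{z'}\notin X$, and then $s_{z'}\in[s_z]_X$.

Now assume that $X$ explains $s_z$ with value $x$. The right side of \eqref{eq:generic} depends only on $X\cap N$, so (E1) and (E2) force $X\subseteq N$. By \eqref{eq:generic} again, $\subaxp(\conj{\alpha(i)\cap X}{X},x)$ holds in column $i$ of the table. Axiom \ref{ax:intro} then makes $i$ marked, a contradiction. \qed
\end{proof}

\subsection{Complexity}

Goodness involves exponentially many instances of Axiom \ref{ax:intro}, but these do not raise the upper bound.

\begin{theorem}\label{thm:nexp}
Satisfiability of $\lwhy$-formulas relative to $\MCM$ is in NEXPTIME.
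\end{theorem}
\begin{proof}
Let $N$ be the set of features of $\phi$, and let $\phi$ hold at a cell $(i_0,j_0)$ of a good table over $N$. We construct a good table of size $2^{O(|\phi|)}$ that satisfies $\phi$. This suffices, as such a table can be guessed and checked in exponential time.

Let $\Sigma$ consist of the subformulas of $\phi$ and all $\tv{x}$ and $\univ\tv{x}$. The \emph{type} of a column $i$ records $\alpha(i)$, whether $i$ is marked, and which formulas $\univ\psi\in\Sigma$ hold in it. Form $J_0\subseteq J$ by selecting:
\begin{itemize}
\item[-] the row $j_0$;
\item[-] for each realized type $\tau$ and each $\univ\psi\in\Sigma$ false in $\tau$, a row in which $\psi$ fails at some column of type $\tau$;
\item[-] for each term $\lambda$ over $N$ and each $x$, a row in which $\pimp(\lambda,x)$ fails, if there is one.
\end{itemize}
Let $d=|\val|$. For each realized type $\tau$ and each $j\in J_0$, choose a surjection $\rho_{\tau,j}$ from $\mathbb{Z}_d$ onto $\{\nu(i,j): i\text{ has type }\tau\}$. The new table has columns $(\tau,k)$ and rows $(j,k')$, with $j\in J_0$ and $k,k'\in\mathbb{Z}_d$. Features and marks are read from $\tau$, and the value of a cell is $\rho_{\tau,j}(k+k')$.

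A new cell $((\tau,k),(j,k'))$ \emph{matches} an old cell $(i,j)$ if $i$ has type $\tau$ and the two values agree. We show by induction that matching cells satisfy the same formulas of $\Sigma$. For $\allins$, every cell of either of the rows $(j,k')$ and $j$ matches a cell of the other. If $\univ\psi$ is true in $\tau$, then every cell of column $(\tau,k)$ matches an old cell where $\psi$ holds. If it is false in $\tau$, take the row selected for $\tau$ and $\psi$, and choose $k'$ so as to match the old cell where $\psi$ fails. Thus $\phi$ holds in the new table.

Axiom \ref{ax:known} is preserved because $\univ\tv{x}\in\Sigma$. The rows $(j,k')$ and $j$ contain the same pairs of a type and a value. This preserves Axiom \ref{ax:const}. By the choice of $J_0$, it also shows that $\pimp(\lambda,x)$ holds in all new rows only if it holds in all old rows. Hence Axiom \ref{ax:intro} is preserved. \qed
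\end{proof}

\section{Full Input Spaces}

The completeness proof explains an instance by a feature that no other instance has. This device is not available in full models, where explanations have to respect the geometry of the cube.

\subsection{From Colourings to Formulas}

Let $Y$ be a finite or countable set. A \emph{subcube} of $2^Y$ is a set $[z]_X=\{z'\subseteq Y: z'\cap X=z\cap X\}$ with $z\subseteq Y$ and $X\subseteq Y$ finite. A nonempty intersection of two subcubes is a subcube. If $Y$ is finite, single vertices and edges are subcubes.

\begin{definition}
A \emph{specification} consists of a finite set $V$ of colours, a colour $v_0\in V$, and nonempty antichains $\fam_1,\dots,\fam_r$ in $(2^V,\subseteq)$, each declared either \emph{required} or \emph{forbidden}. A \emph{solution} is a map $c:2^Y\to V$, with $Y$ finite, such that:
\begin{itemize}
\item[-] some vertex has colour $v_0$;
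\item[-] if $\fam_j$ is required, every vertex lies in a subcube $U$ with $c(U)\in\fam_j$;
\item[-] if $\fam_j$ is forbidden, no subcube $U$ has $c(U)\in\fam_j$.
\end{itemize}
\end{definition}

Dummy coordinates do not affect these conditions. Indeed, let $Y_0\subseteq Y$ be finite and let $c(z)=c_0(z\cap Y_0)$. Images and preimages of subcubes under $z\mapsto z\cap Y_0$ are subcubes. So the subcubes through $z$ have the same colour sets under $c$ as the subcubes through $z\cap Y_0$ have under $c_0$.

\begin{theorem}\label{thm:encode}
From a specification $\sigma$ one can compute an $\lwhy$-formula $\phi_\sigma$ with the following properties.
\begin{enumerate}
\item If $\sigma$ has a solution, then $\phi_\sigma$ is satisfiable relative to both $\ffin$ and $\finf$, in models with exactly two classifiers, both with values in $\{0,1\}$.
\item If $\phi_\sigma$ is satisfiable relative to $\ffin$ or to $\finf$, then $\sigma$ has a solution.
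\end{enumerate}
\end{theorem}
\begin{proof}
Add to $\sigma$ the forbidden antichain $\{\emptyset\}$ and the required antichain $\{\{v\}:v\in V\}$. This does not change its solutions. Let $\fam_1,\dots,\fam_r$ be the resulting list.

\smallskip\noindent\emph{The formula.}
We use the colours as features, together with two further features $a_j,b_j$ for each $j$, called \emph{switches}. Let $W$ be the set of switches, $N=V\cup W$ and $Y=\atm_0\setminus N$. We write an instance as a triple $(D,T,z)$ with $D\subseteq V$, $T\subseteq W$ and $z\subseteq Y$. Table \ref{tab:shape} assigns a formula $\beta_{D,T}$ to each pair $(D,T)$. Instances that fall under its fourth or fifth line are called \emph{disputed}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|}
\hline
\ $T$ & \ $D$ & \ $\beta_{D,T}$\\
\hline
\ $\emptyset$ & \ $|D|=1$ & \ $\univ\tv{0}\vee\univ\tv{1}$\ \ \\
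\ $\emptyset$ & \ otherwise & \ $\univ\tv{1}$\\
\ $\{a_j\}$ & \ $D\cap C=\emptyset$ for some $C\in\fam_j$\ \ & \ $\univ\tv{1}$\\
\ $\{a_j\}$ & \ otherwise & \ $\tv{1}\wedge\neg\univ\tv{1}$\\
\ $\{a_j,b_j\}$ & \ any & \ $\tv{1}\wedge\neg\univ\tv{1}$\\
\ $\{b_j\}$ & \ $V\setminus D\in\fam_j$ & \ $\univ\tv{0}$\\
\ $\{b_j\}$ & \ otherwise & \ $\univ\tv{1}$\\
\ any other set\ \ & \ any & \ $\univ\tv{0}$\\
\hline
\end{tabular}
\smallskip
\caption{The constraint on the instance $(D,T,z)$}
\label{tab:shape}
\end{table}

Let $\chi=\allins\bigwedge_{D,T}(\conj{D\cup T}{N}\to\beta_{D,T})$, and define
\begin{align*}
\phi_\sigma=_{\mathit{def}}\ &\chi\wedge\someins\big(\conj{\{v_0\}}{N}\wedge\tv{0}\big)\\
&\wedge\bigwedge_{\fam_j\text{ required}}\allins\big(\conj{\{a_j\}}{N}\to\why\big)
\wedge\bigwedge_{\fam_j\text{ forbidden}}\allins\big(\conj{\{a_j\}}{N}\to\neg\why\big).
\end{align*}

Consider any full MCM in which $\chi$ holds for the actual classifier $f$. For $U\subseteq 2^Y$, put
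\[
\mathrm{col}(U)=\{v\in V: f(\{v\},\emptyset,z)=0\text{ for some }z\in U\}.
\]
We claim that, for every $j$ and every $z\subseteq Y$,
\begin{equation}\label{eq:test}
\why\text{ holds at }(\emptyset,\{a_j\},z)\iff \mathrm{col}(U)\in\fam_j\text{ for some subcube }U\ni z .
\end{equation}

\noindent\emph{Left to right.}
Let $X$ explain $s=(\emptyset,\{a_j\},z)$. The value is $1$, and by (E1) the set $[s]_X$ contains no disputed instance. Adding to $s$ any switch other than $a_j$ gives an instance that is disputed or has value $0$. Hence $W\setminus\{a_j\}\subseteq X$.

Apply (E2) to $f$ and $b_j$. It gives an instance $(D',T',z')\in[s]_{X\setminus\{b_j\}}$ on which $f$ is not $1$. This instance is outside $[s]_X$, so $T'$ is $\{b_j\}$ or $\{a_j,b_j\}$. By Table \ref{tab:shape}, $T'=\{b_j\}$ and $V\setminus D'\in\fam_j$. In particular $a_j\notin X$. Also $D'\cap X=\emptyset$.

The instance $(V\setminus X,\{a_j\},z)$ lies in $[s]_X$, so it is not disputed. Hence some $C\in\fam_j$ satisfies
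\[
C\subseteq V\cap X\subseteq V\setminus D'.
\]
Since $\fam_j$ is an antichain, $C=V\cap X$.

Let $U=[z]_{X\cap Y}$. We show that $\mathrm{col}(U)=C$. If $v\notin C$, then $(\{v\},\emptyset,z'')\in[s]_X$ for all $z''\in U$, so $v\notin\mathrm{col}(U)$. If $v\in C$, then (E2) gives an instance $(D'',T'',z'')$ with $v\in D''$, $T''\subseteq\{a_j\}$ and $z''\in U$ on which $f$ is not $1$. By Table \ref{tab:shape} it is $(\{v\},\emptyset,z'')$ and its value is $0$. So $v\in\mathrm{col}(U)$.

\smallskip\noindent\emph{Right to left.}
Suppose that some subcube through $z$ has colour set $C\in\fam_j$. Choose an inclusion-minimal finite $X_0\subseteq Y$ with $\mathrm{col}([z]_{X_0})=C$, and let
\[
X=X_0\cup C\cup(W\setminus\{a_j\}).
\]
For $s=(\emptyset,\{a_j\},z)$, the set $[s]_X$ consists of the instances $(D,T,z')$ with $D\cap C=\emptyset$, $T\subseteq\{a_j\}$ and $z'\in[z]_{X_0}$. By the first three lines of Table \ref{tab:shape}, every candidate is $1$ on all of them. This is (E1). For (E2), we give for each $p\in X$ an instance in $[s]_{X\setminus\{p\}}$ on which every candidate is $0$.
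\begin{itemize}
\item[-] If $p\in X_0$, then by minimality $\mathrm{col}([z]_{X_0\setminus\{p\}})$ contains some $v\notin C$. Take an instance $(\{v\},\emptyset,z')$ that witnesses this.
\item[-] If $p\in C$, take an instance $(\{p\},\emptyset,z')$ that witnesses $p\in\mathrm{col}([z]_{X_0})$.
\item[-] If $p=b_j$, take $(V\setminus C,\{b_j\},z)$.
\item[-] If $p$ is any other switch, take $(\emptyset,\{a_j,p\},z)$.
\end{itemize}
This proves \eqref{eq:test}.

\smallskip\noindent\emph{Property 1.}
Let $c:2^Y\to V$ be a solution. For $\finf$, extend it by infinitely many dummy coordinates. Put $f(\{v\},\emptyset,z)=0$ if $c(z)=v$, and $f(\{v\},\emptyset,z)=1$ otherwise. Table \ref{tab:shape} determines $f$ everywhere else. Let $g$ be $0$ on the disputed instances and equal to $f$ on the others. In the full MCM with $\Phi=\{f,g\}$, the formula $\chi$ holds for $f$, and $\mathrm{col}(U)=c(U)$ for every $U$. By \eqref{eq:test}, $\phi_\sigma$ holds for $f$.

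\smallskip\noindent\emph{Property 2.}
Suppose $\phi_\sigma$ holds in a full MCM. Apply \eqref{eq:test} to the two added antichains. It shows that $\mathrm{col}(U)\neq\emptyset$ for every subcube $U$, and that every $z$ lies in a subcube $U_z$ for which $\mathrm{col}(U_z)$ is a singleton. Call its element $c(z)$.

If $U$ is any subcube through $z$, then $\mathrm{col}(U\cap U_z)$ is a nonempty subset of $\{c(z)\}$, so $c(z)\in\mathrm{col}(U)$. Conversely, $f(\{v\},\emptyset,z)=0$ implies $c(z)=v$. Therefore $c(U)=\mathrm{col}(U)$ for every subcube $U$. By \eqref{eq:test} and the second conjunct of $\phi_\sigma$, the map $c$ meets the three conditions on a solution.

Finally, $c$ is constant on each $U_z$. These sets form an open cover of the compact space $2^Y$, so finitely many of them cover it. Hence $c$ depends on only finitely many coordinates. Deleting the others gives a solution. \qed
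\end{proof}

\subsection{From Groups to Colourings}

The following example shows how a specification can detect that a cube has no holes.

\begin{example}
Let $V=\mathbb{Z}_m$. Forbid all pairs of nonconsecutive colours. For each $k$, require the antichain that consists of $\{k,k+1\}$ and the singletons of the other colours. For $m=4$, colouring a square cyclically gives a solution. For $m=5$ there is none. Along an edge the colour would change by $-1$, $0$ or $1$. Around a square these changes add up to a multiple of $5$, hence to $0$. The colouring would therefore lift to an integer-valued function on the cube. By the requirements, this function would have no maximum.
\end{example}

We now replace the group $\mathbb{Z}$ in this example by a group with undecidable word problem. We use three classical facts; see \cite[Chapters 11 and 12]{Rotman} and \cite[Chapter 3]{Spanier}.
\begin{itemize}
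\item[-] There is a finitely presented group $G_0$ such that the halting problem many-one reduces to the set of words equal to $1$ in $G_0$ (Novikov and Boone).
\item[-] Every finitely presented group is the fundamental group of a finite connected simplicial complex.
\item[-] The fundamental group of a connected simplicial complex is isomorphic to its edge-path group.
\end{itemize}

Let $G$ be the free product of $G_0$ with an infinite cyclic group $\langle y\rangle$. For a word $u$ in the generators of $G_0$ and their inverses, let $w_u=uyu^{-1}y^{-1}$. If $u=1$ in $G_0$, then $w_u=1$. Otherwise $w_u$ has infinite order, by the normal form theorem for free products.

Fix a finite connected simplicial complex with fundamental group $G$, and let $H$ be the set of its nonempty faces. Write $A\approx B$ if $A\subseteq B$ or $B\subseteq A$. A \emph{walk} is a nonempty word over $H$ whose consecutive letters are related by $\approx$. \emph{Homotopy} is the equivalence relation on walks generated by two moves on subwords:
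\[
AA\mapsto A,\qquad\qquad ABC\mapsto AC\quad\text{if }A\approx C .
\]
Fix $A_0\in H$. The homotopy classes of closed walks at $A_0$ form the edge-path group of the barycentric subdivision, which we identify with $G$. We also fix a closed walk for each generator of $G$. From $u$ we can then compute a closed walk that represents $w_u$.

The next two lemmas are standard in discrete homotopy theory (cf.\ \cite{Barcelo}). We prove the versions that we need.

\begin{lemma}\label{lem:square}
Any two walks $ABC$ and $ADC$ are homotopic.
\end{lemma}
\begin{proof}
We find $E\in H$ related to all of $A,B,C,D$. If $A\approx C$, take $E=A$. If $B\approx D$, take $E=B$. Otherwise, since $A$ and $C$ are incomparable, $B$ either contains both or is contained in both. The same holds for $D$, and with the same alternative, since $B$ and $D$ are incomparable. Take $E=B\cap D$ in the first case and $E=A\cap C$ in the second. Now $ABC$, $AEBC$ and $AEC$ are homotopic, and so are $ADC$, $AEDC$ and $AEC$. \qed
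\end{proof}

A \emph{stretching} of a walk $B_0\dots B_k$ is a word $B_0^{n_0}\dots B_k^{n_k}$ with all $n_i\geq1$. A \emph{diagram} is a rectangular array over $H$ in which horizontal and vertical neighbours are related by $\approx$, and whose first and last columns are constant.

\begin{lemma}\label{lem:diagram}
If the walks $\xi$ and $\xi'$ are homotopic, then some diagram has a stretching of $\xi$ as its bottom row and a stretching of $\xi'$ as its top row.
\end{lemma}
\begin{proof}
The relation between $\xi$ and $\xi'$ in the conclusion is reflexive and symmetric. It is also transitive. Indeed, two stretchings of one walk have a common stretching, so two diagrams can be stacked after duplicating suitable columns. The relation contains the first move, by a diagram with one row. It contains the second, by the diagram with rows $\dots ABC\dots$ and $\dots AAC\dots$ \qed
\end{proof}

\begin{theorem}\label{thm:group}
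From a word $u$ one can compute a specification $\sigma_u$ that has a solution if and only if $u=1$ in $G_0$.
\end{theorem}
\begin{proof}
Let $\xi=A_0A_1\dots A_\ell$, with $A_\ell=A_0$, represent $w_u$. Put $m=\ell+8$ and $A_{\ell+1}=\dots=A_{\ell+7}=A_0$. With indices in $\mathbb{Z}_m$, we have $A_k\approx A_{k+1}$ for all $k$. Take new colours $e_k$ for $k\in\mathbb{Z}_m$, and let
\[
V=H\cup\{e_k:k\in\mathbb{Z}_m\},\qquad v_0=e_0 .
\]
Define $\pi:V\to H$ by $\pi(A)=A$ and $\pi(e_k)=A_k$. The specification $\sigma_u$ has:
\begin{itemize}
\item[-] the forbidden antichain $\{\{v,v'\}\}$, whenever $\pi(v)\not\approx\pi(v')$;
\item[-] the required antichain $\{\{e_k,e_{k+1}\}\}\cup\{\{v\}:v\neq e_k,e_{k+1}\}$, for each $k\in\mathbb{Z}_m$.
\end{itemize}

Suppose that $c:2^Y\to V$ is a solution. Edges are subcubes, so by the forbidden antichains $\pi\circ c$ maps paths in the cube to walks. A closed path in the cube flips each coordinate an even number of times. It can therefore be reduced to the trivial path by exchanging consecutive flips and cancelling equal consecutive flips. An exchange preserves the homotopy class of the image, by Lemma \ref{lem:square}. A cancellation replaces $ABA$ by $A$, and so preserves it too. Hence the image of every closed path is homotopic to a one-letter walk.

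Choose $z_0$ of colour $e_0$. Given $z_k$ of colour $e_k$, the $k$-th requirement puts $z_k$ in a subcube with colour set $\{e_k,e_{k+1}\}$. Inside this subcube, choose a path from $z_k$ to a vertex $z_{k+1}$ of colour $e_{k+1}$. Its image uses only the letters $A_k$ and $A_{k+1}$, so it is homotopic to $A_kA_{k+1}$. This defines $z_k$ for all $k\in\mathbb{N}$. As the cube is finite, $z_{im}=z_{i'm}$ for some $i<i'$. The closed path between them has an image that represents $w_u^{\,i'-i}$. So $w_u$ has finite order, and $u=1$.

Conversely, suppose that $u=1$. By Lemma \ref{lem:diagram}, some diagram has a stretching of $\xi$ as its bottom row and is constantly $A_0$ on its other three sides. Duplicate its first and last columns, and repeat its top row until there are at least three rows. Call the result $\gamma:\{0,\dots,n_1\}\times\{0,\dots,n_2\}\to H$.

Divide the boundary of the rectangle, counterclockwise, into $m$ nonempty pieces $P_0,\dots,P_{m-1}$. The pieces $P_0,\dots,P_\ell$ are the blocks of the stretching of $\xi$, and they cover the bottom side without its corners. The other seven pieces are the four corners and the three remaining sides without their corners. Let $\gamma'$ be $e_k$ on $P_k$ and equal to $\gamma$ in the interior:
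\[
\begin{array}{c|ccc|c}
e_{\ell+5}\ &\ e_{\ell+4}&\cdots&e_{\ell+4}\ &\ e_{\ell+3}\\ \hline
e_{\ell+6}\ &&&&\ e_{\ell+2}\\
\vdots&&\gamma&&\vdots\\
e_{\ell+6}\ &&&&\ e_{\ell+2}\\ \hline
e_{\ell+7}\ &\ e_0&\cdots&e_\ell\ &\ e_{\ell+1}
\end{array}
\]
Then $\pi\circ\gamma'=\gamma$, and each $P_k\cup P_{k+1}$ is a horizontal or vertical segment.

Let $Y$ be the disjoint union of sets $Y_1$ and $Y_2$ of sizes $n_1$ and $n_2$, and define
\[
c(z)=\gamma'\big(|z\cap Y_1|,|z\cap Y_2|\big).
\]
The colour $e_0$ occurs. A subcube with exactly two colours $v,v'$ is connected, so it contains an edge with these two colours. The ends of this edge map to neighbouring points of the rectangle. Hence $\pi(v)\approx\pi(v')$, and no forbidden colour set occurs.

It remains to check the $k$-th requirement at a vertex $z$. If $c(z)\notin\{e_k,e_{k+1}\}$, use the subcube $\{z\}$. Otherwise $z$ maps into the segment $P_k\cup P_{k+1}$. By symmetry, assume that this segment is $\{i_1,\dots,i_2\}\times\{j\}$. Choose sets $Z_1\subseteq z\cap Y_1\subseteq Z_2\subseteq Y_1$ of sizes $i_1$ and $i_2$. The subcube
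\[
\{z': Z_1\subseteq z'\cap Y_1\subseteq Z_2\text{ and }z'\cap Y_2=z\cap Y_2\}
\]
contains $z$ and maps onto the segment. Its colour set is therefore $\{e_k,e_{k+1}\}$. \qed
\end{proof}

\subsection{Undecidability Results}

Our main result follows by combining Theorems \ref{thm:encode} and \ref{thm:group}.

\begin{theorem}\label{thm:main}
Satisfiability of $\lwhy$-formulas is $\Sigma^0_1$-complete relative to $\ffin$ and $\Sigma^0_1$-hard relative to $\finf$. For neither class is the set of valid formulas recursively enumerable. The same holds if the classes are restricted to models with exactly two classifiers, both with values in $\{0,1\}$.
\end{theorem}
\begin{proof}
The map $u\mapsto\phi_{\sigma_u}$ reduces the word problem of $G_0$ to each of these satisfiability problems. So they are $\Sigma^0_1$-hard, and the validity problems are $\Pi^0_1$-hard. For the upper bound, the models in $\ffin$ can be enumerated up to renaming of features, and truth in each of them is decidable. \qed
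\end{proof}

In particular, no recursively enumerable set of axioms can be added to $\wplc^{\why}$ to obtain the logic of full models. There is also a quantitative consequence.

\begin{corollary}
There is no computable function $h$ such that every $\lwhy$-formula $\phi$ that is satisfiable relative to $\ffin$ has a full model with at most $h(|\phi|)$ features.
\end{corollary}
\begin{proof}
Such a function would reduce satisfiability to a finite search. \qed
\end{proof}

\section{Decidable Variants}

Theorem \ref{thm:main} needs both minimality and uncertainty. To remove minimality, let $\lsuf$ be the language in which $\why$ is replaced by a constant $\suf$. This constant holds at $s$ if there are a finite $X$ and a value $x$ such that (E1) holds for every candidate. It says that the agent knows some sufficient condition for the decision that is true of the input. Lemmas \ref{lem:table} and \ref{lem:transfer} hold, with the same proofs, for $\suf$ in place of $\why$ and for finite as well as infinite $\atm_0$.

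\begin{theorem}\label{thm:suf}
Satisfiability of $\lsuf$-formulas is decidable relative to $\ffin$ and relative to $\finf$.
\end{theorem}
\begin{proof}
Let $N$ be the set of features of $\phi$. Let $\theta$ be the conjunction, over all $\alpha\subseteq N$ and $x\in\val$, of the formulas $\someins\conj{\alpha}{N}$ and $(\suf\wedge\tv{x})\to\univ\tv{x}$, together with
\begin{align}
&\univ\tv{x}\to\suf &&\text{in the case of }\ffin,\label{eq:suffin}\\
&\big(\conj{\alpha}{N}\wedge\allins(\conj{\alpha}{N}\to\univ\tv{x})\big)\to\suf &&\text{in the case of }\finf.\label{eq:sufinf}
\end{align}
We show that $\phi$ is satisfiable if and only if $\phi\wedge\allins\univ\theta$ holds at a cell of a table over $N$. The latter is decidable by Lemma \ref{lem:table}. The formula $\theta$ is valid in the class concerned, so the same lemma gives the left-to-right direction.

Conversely, take such a table. For $\alpha\subseteq N$, the set $I_\alpha=\{i:\alpha(i)=\alpha\}$ is nonempty. Every marked column is constant. We choose a set $Y$ of new features and surjections $\kappa_\alpha:2^Y\to I_\alpha$, and we apply Lemma \ref{lem:transfer} to $\kappa(\alpha\cup z)=\kappa_\alpha(z)$.

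For $\ffin$, take any surjections with $Y$ finite and large enough. In the resulting model, $\suf$ holds at $s$ exactly when all candidates agree on $s$. By \eqref{eq:suffin}, this happens exactly when $\kappa(s)$ is marked.

For $\finf$, let $Y$ be infinite. Now $\suf$ holds at $\alpha\cup z$ exactly when, for some $x$, the map $\kappa_\alpha$ sends a subcube through $z$ into columns that are constantly $x$. Let $B$ be the set of unmarked columns in $I_\alpha$. There are three cases.
\begin{itemize}
\item[-] $B$ is empty. Partition $2^Y$ into subcubes, one for each column of $I_\alpha$, and map each subcube to its column.
\item[-] At least two values occur in the columns of $B$. Partition $2^Y$ into one subcube for each marked column of $I_\alpha$ and one more subcube. Map the latter onto $B$ so that every fibre is dense in it.
\item[-] $B$ is nonempty and all its columns are constantly $x$. By \eqref{eq:sufinf}, some $i\in I_\alpha$ is not constantly $x$. This column is marked, so it is constantly $x'$ for some $x'\neq x$. Partition $2^Y$ into one subcube for each marked column of $I_\alpha$. Then, for each column of $B$, reassign to it one point of the subcube of $i$.
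\end{itemize}
In each case, a point sent to a marked column lies in a subcube on which $\kappa_\alpha$ is constant. For a point sent to $B$, at least two values occur in the image of every subcube through it. So the hypothesis of Lemma \ref{lem:transfer} holds. \qed
\end{proof}

\begin{corollary}
Satisfiability of $\lwhy$-formulas in models with one classifier is decidable, relative to $\ffin$ and relative to $\finf$.
\end{corollary}
\begin{proof}
With one classifier, every finite set that satisfies (E1) has a subset that satisfies (E1) and (E2). So $\why$ and $\suf$ are equivalent. Having one classifier is expressed by $\allins\bigvee_{x\in\val}\univ\tv{x}$. Now apply Theorem \ref{thm:suf}. \qed
\end{proof}

Table \ref{tab:summary} collects the results on full models.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
&\ One classifier\ \ &\ Two, or arbitrarily many\ \ \\
\hline
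\ Without minimality ($\suf$)\ \ & decidable & decidable\\
\hline
\ With minimality ($\why$) & decidable & undecidable\\
\hline
\end{tabular}
\smallskip
\caption{Satisfiability relative to $\ffin$ and to $\finf$. The upper right entry is proved for an unrestricted number of classifiers. The lower right entry holds both for exactly two and for an unrestricted number.}
\label{tab:summary}
\end{table}

\section{Conclusion}

We have studied the statement that an agent has a subjective explanation of a black box's decision. With infinitely many features and arbitrary sets of instances, it obeys four simple laws and satisfiability is in NEXPTIME. On full input spaces with no finite bound on the number of features, its laws cannot be enumerated, even when the agent lacks only one bit of information about the classifier.

Several questions remain open. Our proofs do not cover arbitrary sets of instances over a finite but unspecified number of features: Theorem \ref{thm:complete} uses infinitely many instances, and Theorem \ref{thm:main} uses fullness. We do not know whether undecidability persists when all candidates are monotone, as they are in the example of \cite{LiuLorini}. We also do not know the exact degree of unsolvability for $\finf$. Finally, discarding candidates can create subjective explanations, so the reduction axiom for atoms in the dynamic extension of \cite{LiuLorini} fails for $\why$. It would be interesting to know whether that extension, with $\why$ added, is decidable relative to $\MCM$.

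\end{document}
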